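# When is softmax separable? Performance extrapolation for jointly trained classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

If a classifier scores each class from that class's data alone, its expected accuracy on $k$ random classes is the $(k-1)$st moment of a fixed distribution. Many classifiers are instead fitted to all classes at once through a softmax. We prove that the moment formula extends to ridge-penalized multinomial regression, with an explicit error bound. We then determine when this classifier is *separable*, meaning that it asymptotically makes the same decisions as a class-by-class scoring rule. With $n\ge\log^4k$ training examples per class, it is separable for every regular population if and only if $n=o(k^2/\log k)$. If the class centres have dimension greater than two, no upper limit on $n$ is needed, and the dimension two is critical. Finally, smooth networks of any depth are separable when trained for a bounded time from a suitable random output layer.

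## 1 Introduction

A recognition system is usually tested on far fewer faces, voices or objects than it will meet in use. Its designer would like to know how the accuracy will fall as more of these *species* are enrolled. Zheng, Achanta and Benjamini (2016) answered this for classifiers that score each species from its own training data. The expected accuracy on $k$ random species is $\mathbf E[U^{k-1}]$, for a random variable $U$ that does not depend on $k$.

A softmax classifier does not have this form. Its loss ties the weights of each class to the data of all the others, so enrolling one species changes every score. Zheng et al. proposed to bridge the gap by calling a system separable if it agrees with some scoring rule in the limit of many classes. They listed multinomial regression as separable and deep networks as non-separable, without proving either claim. When are these systems separable, and does the moment formula survive joint training?

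We prove three results, writing $n$ for the number of training examples per species.

- **The moment formula holds for multinomial regression.** With measurement noise of level $\sigma$ and $n\ge\sigma^2\log k$, the error is $O(\log k/(\sigma\sqrt k))$, uniformly over populations and dimensions (Theorem 3.5).
- **Separability has a sharp threshold.** For $n\ge\log^4k$, multinomial regression is separable for all regular populations exactly when $n\log k=o(k^2)$. This includes the regime $n\asymp k$ of Zheng et al. Above the threshold, separability persists if the class centres have dimension greater than two, and can fail in dimension two (Theorems 4.1 and 4.2).
- **Learning a shared representation need not destroy separability.** Smooth networks trained for a bounded time agree with a scoring rule on every population (Theorem 5.1).

The thresholds come from comparing two lengths. Joint training moves decision boundaries by about $k^{-1/2}$. For centres on a $d$-dimensional sphere, decision regions have width about $k^{-1/d}$, but sampling noise in the training sets keeps them from becoming narrower than about $(n\log k)^{-1/4}$. Separability requires the regions to be much wider than the movement.

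We treat regression with a fixed positive penalty and no intercept. Our constants grow quickly as the penalty vanishes or as a network's training time increases, and we make no claim about those limits.

### 1.1 Jointly trained classifiers

Zheng et al. (2018) restrict their theory to exact scoring rules, and list multinomial regression and multilayer networks as falling outside it. Slavutsky and Benjamini (2021) report that extrapolation seems to work for logistic regression, and name the extension to such classifiers as an open direction. Recent work on extrapolating retrieval performance (Meivar and Avidan 2026) enlarges the gallery without retraining.

We borrow several techniques. Comparing interacting units with independent copies of a limit is the coupling method of Sznitman (1991). Mei et al. (2018) apply it to hidden units, whereas our units are classes. The limiting rule resembles Owen's (2007) limit of logistic regression with one rare class. Lemma 3.3 is a Gaussian smoothing argument, related to Abernethy et al. (2014) and Nazarov (2003). Lemma 3.4 adapts the perturbed-leader argument of Kalai and Vempala (2005). Huiberts et al. (2023) balance two similar estimates to count the edges of a perturbed polygon.

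## 2 The recognition problem

Species $x$ are drawn independently from a population, and measurements $y$ of a species are drawn independently from $p(y|x)$. The *record* $z$ of a species consists of $x$ and $n$ training measurements. Write $\mu$ for the law of a record, $P_z$ for the empirical distribution of its measurements, and $m(z)$ for their mean. For a measure $P$, write $P[g]=\int g\,dP$.

A system is trained on a *gallery* of $k\ge2$ independent records $Z_1,\dots,Z_k$. The query $Y$ is a new measurement of a uniformly chosen species in the gallery. The system answers $f_k(Y)\in\{1,\dots,k\}$, and $p_k$ is the probability that it is correct.

### 2.1 Separability

A *scoring rule* is a real function $\mathcal Q(z,y)$ under which ties have probability zero. Its disagreement with the system is
$$\Delta_k(\mathcal Q)=\Pr\big[f_k(Y)\ne\operatorname{argmax}_i\mathcal Q(Z_i,Y)\big].$$
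Its *conditional accuracy* is $U=\mu\{z:\mathcal Q(z,Y)<\mathcal Q(Z,Y)\}$, where $Z$ is the record of the query's species. Conditioning on $(Z,Y)$ shows that the rule has accuracy $\mathbf E[U^{k-1}]$ (Zheng et al. 2016).

**Definition 2.1.** Fix a population and a sequence $n=n_k$. The system is *separable* if $\Delta_k(\mathcal Q_k)\to0$ for some scoring rules $\mathcal Q_k$.

Our rule for regression depends on $k$ only through the training-set size, so it is a single rule in the sense of Zheng et al. Our negative result excludes every sequence of rules.

If the $p(y|x)$ are densities, we may check separability using an *independent query*, drawn from the marginal $p(y)$ independently of the gallery. Indeed, the likelihood ratio between the two experiments is $k^{-1}\sum_ip(Y|x_i)/p(Y)$, which tends to one in $L^1$ by the law of large numbers.

### 2.2 Multinomial regression

Fix $\lambda>0$ and put $m_i=m(Z_i)$. The fitted weights $\hat w_1,\dots,\hat w_k$ minimize
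$$\frac1k\sum_{i=1}^k\Big\{P_{Z_i}\Big[\log\frac1k\sum_je^{w_j\cdot y}\Big]-w_i\cdot m_i+\frac\lambda2|w_i|^2\Big\},\tag{1}$$
and $f_k(y)=\operatorname{argmax}_i\hat w_i\cdot y$. Up to a constant, (1) is the average cross-entropy plus a ridge penalty.

In Sections 3 and 4, measurements have the form
$$y=v+\sigma\xi\in\mathbb R^D,\qquad |v|\le1,\qquad 0\le\sigma\le D^{-1/2},$$
where $\xi$ is independent standard normal noise and the law of $v$ given $x$ is arbitrary. We call the population *regular* if every $p(y|x)$ has a density and has covariance at least $\sigma_0^2I$, for a common $\sigma_0>0$. This always holds when $\sigma>0$, but Gaussian noise is not required.

Gaussian concentration gives, for $a\ge0$,
$$\mathbf Ee^{a|y|}\le e^{2a+a^2/2},\qquad \mu\{|m|>4\}\le e^{-2n/\sigma^2}.\tag{2}$$
Unless stated otherwise, $C$ denotes a constant depending only on $\lambda$, and $C_0$ an absolute constant. Both may change from line to line.

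## 3 Extrapolation for multinomial regression

### 3.1 The limiting scoring rule

Let $\pi$ be a law on records with $|m|\le4$, such that $P=\int P_z\,d\pi$ has all exponential moments. For $w\in L^2(\pi;\mathbb R^D)$ define
$$N_w(y)=\int e^{w(z)\cdot y}d\pi(z),\qquad F(w)=P[\log N_w]+\int\Big(\frac\lambda2|w|^2-w\cdot m\Big)d\pi.$$
When $\pi$ is the empirical law of the gallery, this is (1). Put $B=6/\lambda+\lambda^{-1/2}$.

**Lemma 3.1.** *$F$ has a unique minimizer $w$, and $N:=N_w\ge1$. Define*
$$\Phi(a)=\frac\lambda2|a|^2+P[e^{a\cdot y}/N],\qquad\Psi=(\nabla\Phi)^{-1}.$$
*Then $w(z)=\Psi(m(z))$, and $|\Psi(m)|\le B$ whenever $|m|\le6$.*

**Proof.** $F$ is strongly convex, and it is lower semicontinuous by Jensen's inequality and Fatou's lemma. So it has a unique minimizer. Adding a constant vector to $w$ changes only the penalty. Hence the minimizer has mean zero, and Jensen's inequality gives $N\ge1$.

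If $\nabla\Phi(a)=m$, take the inner product with $a$ and use $-te^t\le1$. This gives $\lambda|a|^2\le|a||m|+1$, which proves the bound on $\Psi$.

Finally, put $w'=\Psi(m)$. The inequality $\log t\le t-1$ gives
$$F(w')-F(w)\le\int\big\{[\Phi(w')-w'\cdot m]-[\Phi(w)-w\cdot m]\big\}d\pi\le0,$$
since $w'$ minimizes the first bracket pointwise. Thus $w=w'$. □

From now on $\pi$ is $\mu$ conditioned on $|m|\le4$, and hats denote the corresponding objects for the gallery. Our scoring rule is
$$\mathcal Q(z,y)=\Psi(m(z))\cdot y.\tag{3}$$
It depends on the population, $n$ and $\lambda$, but not on $k$. It has no ties in a regular population, because $m$ has a density and $\Psi$ is a diffeomorphism.

Write $w_i=\Psi(m_i)$. To measure how far the gallery is from the population, put $b=2B+2$ and
$$V(z)=\left(\Big(\frac{b^r}{r!}P_z[y^{\otimes r}/N]\Big)_{r\ge0},\ \Big(\frac{w(z)^{\otimes r}}{(2B)^r}\Big)_{r\ge1},\ P_z[e^{2b|y|}]\right).$$
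This vector lies in a Hilbert direct sum of tensor spaces. By (2), $\int|V|^8d\pi\le C$. Define
$$\eta=\Big|\frac1k\sum_iV(Z_i)-\int V\,d\pi\Big|,\qquad\Gamma=(\hat P-P)[yy^T/N],$$
and note that $\|\Gamma\|\le\eta$.

The next lemma controls the relative error in a difference of weights, even for two almost identical classes.

**Lemma 3.2.** *Suppose that all $|m_i|\le4$ and $\eta\le1$. Then, for all $i,j$,*
$$\big|(\hat w_i-\hat w_j)-(I-\Gamma/\lambda)(w_i-w_j)\big|\le\frac{CB\eta}{\lambda}|w_i-w_j|.\tag{4}$$
*For $\lambda\ge1$, the constant is absolute.*

**Proof.** Expand the exponential and use the first component of $V$. Uniformly in $|a|\le B$,
$$\big|(\hat P-P)[ye^{a\cdot y}/N]\big|\le C\eta,\qquad\big\|(\hat P-P)[yy^Te^{a\cdot y}/N]-\Gamma\big\|\le CB\eta.\tag{5}$$
For example, the second quantity is at most $\eta\sum_{r\ge1}(r+2)^2(B/b)^r$.

Let $\tilde N(y)=k^{-1}\sum_je^{w_j\cdot y}$, so that $\tilde N\ge e^{-B|y|}$. The other two components of $V$ give
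$$|\tilde N-N|\le\eta(e^{2B|y|}-1),\qquad\hat P[e^{2b|y|}]\le C.$$
The gradient of (1) at $(w_i)$, taken in $L^2(\hat\pi)$, has components
$$\hat P[ye^{w_i\cdot y}/\tilde N]-P[ye^{w_i\cdot y}/N].$$
By the preceding bounds, each has norm at most $C\eta$. Strong convexity gives $k^{-1}\sum_i|\hat w_i-w_i|\le C\eta/\lambda$. Since $1/\lambda\le B$, it follows that $|\hat N-N|\le CB\eta|y|e^{2B|y|}$.

Combining this with (5), we obtain on $|a|\le B$
$$|\nabla\hat\Phi-\nabla\Phi|\le C\eta,\qquad\|\nabla^2\hat\Phi-\nabla^2\Phi-\Gamma\|\le CB\eta.$$
As $\nabla\hat\Phi(\hat w_i)=m_i=\nabla\Phi(w_i)$, the first bound gives $|\hat w_i-w_i|\le C\eta/\lambda$ for every $i$.

Let $H$ be the average of $\nabla^2\Phi$ on the segment $[w_i,w_j]$, and let $\hat H$ be the average of $\nabla^2\hat\Phi$ on $[\hat w_i,\hat w_j]$. Then
$$H(w_i-w_j)=m_i-m_j=\hat H(\hat w_i-\hat w_j).$$
The third derivative of $\Phi$ is bounded by $C$ on the ball, so $\|\hat H-H-\Gamma\|\le CB\eta$. Also $\lambda I\preceq\hat H\preceq(\lambda+C)I$. Substituting these bounds into
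$$\hat w_i-\hat w_j=\big(I-\hat H^{-1}(\hat H-H)\big)(w_i-w_j)$$
proves (4). When $\lambda\ge1$ we have $B\le7$, so all constants used are absolute. □

In particular, with $\varepsilon=C\eta$,
$$|(\hat w_i-\hat w_j)-(w_i-w_j)|\le\varepsilon|w_i-w_j|\quad\text{for all }i,j.\tag{6}$$

Suppose $n\ge\sigma^2\log k$. By (2), all $|m_i|\le4$ except with probability $1/k$, and conditionally on this event the records are i.i.d. from $\pi$. Chebyshev's inequality then shows that (6) holds with $\varepsilon=O_P(k^{-1/2})$.

For a tail bound, we use Bernstein's inequality in Hilbert space (Pinelis 1994). It states that the mean of $k$ independent centred vectors, with norms at most $M$ and second moments at most $s^2$, has norm exceeding $t$ with probability at most $2\exp\{-kt^2/(2s^2+2Mt)\}$. Truncating $V$ at norm $k^{1/4}$ alters the sample with probability at most $C/k$ and the expectation by at most $C/k$. Hence (6) holds with
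$$\varepsilon=C\sqrt{\log k/k},\quad\text{except with probability }C/k.\tag{7}$$

### 3.2 Near ties

A small change in the weights can change the answer when the leading scores are close. Noise in the query prevents near ties between dissimilar classes. Noise in the training sets prevents them between similar classes.

**Lemma 3.3.** *Fix $v$ and vectors $a_1,\dots,a_k$ of norm at most $A$, and let $Y=v+\sigma\xi$ for any $\sigma>0$. Let $i$ maximize $a_i\cdot Y$, and put $\kappa=\min(\sqrt D,\sqrt{2\log k})$. Then*
$$\Pr\big[\exists j:\ (a_i-a_j)\cdot Y\le\delta,\ |a_i-a_j|\ge\rho\big]\le\frac{C_0A\kappa\delta}{\sigma\rho^2}.$$

**Proof.** Let $M(y)=\max_ja_j\cdot y$, and let $h\sim\mathcal N(0,t^2I)$ be independent of $Y$, with $t=\delta/\rho$. The quantity $M(Y+h)-M(Y)-a_i\cdot h$ is nonnegative. On the stated event it is at least $((a_j-a_i)\cdot h-\delta)_+$, whose mean over $h$ is at least $\delta/C_0$.

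Its overall expectation is
$$\mathbf EM(v+\sqrt{\sigma^2+t^2}\,\xi)-\mathbf EM(v+\sigma\xi)\le\frac{t^2}{2\sigma}\mathbf E\max_ja_j\cdot\xi\le\frac{t^2A\kappa}{2\sigma}.$$
Comparing the two bounds proves the lemma. □

**Lemma 3.4.** *Let $\xi_1,\dots,\xi_k$ be independent standard normal vectors. Fix real functions $h_j$ and vectors $\beta_j$ with $|\beta_j|\le\ell$. Let $E$ be the event that $h_j(\xi_j+\beta_j)>h_j(\xi_j)+\delta$ for every $j$. Then the two largest values of $h_j(\xi_j)$ differ by at most $\delta$ with probability at most*
$$2\Pr[E^c]+C_0\ell\sqrt{\log k}.$$

**Proof.** We may assume $\ell\sqrt{2\log k}\le1$. Let $W_j$ be the event that $j$ is the unique maximizer, and let $W_j'$ be the same event after shifting only $\xi_j$ by $\beta_j$. On $E$, the event $W_j'$ occurs for every $j$ within $\delta$ of the maximum. A Gaussian change of measure gives
$$\Pr[E]+\Pr[E,\ \text{gap}\le\delta]\le\sum_j\Pr[W_j']=\sum_j\mathbf E\big[1_{W_j}e^{\beta_j\cdot\xi_j-|\beta_j|^2/2}\big]\le\mathbf Ee^{\max_j\beta_j\cdot\xi_j}.$$
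For $r\ge1$, the last term is at most $(ke^{r^2\ell^2/2})^{1/r}$. Taking $r=\sqrt{2\log k}/\ell$ bounds it by $e^{\ell\sqrt{2\log k}}\le1+C_0\ell\sqrt{\log k}$. □

### 3.3 Conditional accuracy

**Theorem 3.5.** *Let $\sigma>0$, and let $U$ be the conditional accuracy of the rule (3). For every population, every dimension, and every $k\ge2$ with $\sigma^2\log k\le n$, multinomial regression satisfies*
$$\big|p_k-\mathbf E[U^{k-1}]\big|\le\frac{C\log k}{\sigma\sqrt k},\qquad\Delta_k(\mathcal Q)\le\frac{Cn^{1/4}\log k}{\sigma\sqrt k}.$$

The condition on $n$ is automatic when $D\ge\log k$. Because the bounds are uniform, they cover populations whose dimension grows with $k$, where the accuracy need not tend to zero.

**Proof.** Put $R=2+\sigma\sqrt{2\log k}$. Except with probability $C/k$, we have $|Y|\le R$ and (6) holds with the $\varepsilon$ of (7). Since $\sigma\sqrt D\le1$, we also have $\kappa R\le C_0\sqrt{\log k}$.

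For the first bound, condition on the gallery, the true class and the signal $v$ of the query. Label the true class 1, and set $a_1=0$ and $a_j=(w_j-w_1)/|w_j-w_1|$ for $j>1$. If exactly one of the two classifiers is correct, (6) forces
$$\big|\max_{j>1}a_j\cdot Y\big|\le\varepsilon R.$$
By Lemma 3.3 with $A=\rho=1$, this has probability at most $C_0\varepsilon\kappa R/\sigma$, as required.

For the second bound, suppose $\mathcal Q$ chooses $i$ and the regression chooses $j\ne i$. Then
$$0\le(w_i-w_j)\cdot Y\le\varepsilon|w_i-w_j|\,|Y|.\tag{8}$$
Call a pair satisfying (8) *far* if $|w_i-w_j|\ge\rho$, and *near* otherwise. Apply Lemma 3.3 to each range $2^l\rho\le|w_i-w_j|<2^{l+1}\rho$, with $\delta=2^{l+1}\rho\varepsilon R$. Summing over $l\ge0$ gives
$$\Pr[\text{a far pair},\ |Y|\le R]\le\frac{C\varepsilon\kappa R}{\sigma\rho}.\tag{9}$$

Let $\omega=Y/|Y|$. A near pair makes the two largest values of $\Psi(m_j)\cdot\omega$ differ by at most $\varepsilon\rho$. For $|m|\le6$,
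$$\frac{d}{dt}\Psi(m+t\omega)\cdot\omega\Big|_{t=0}=\omega^T\nabla^2\Phi(\Psi(m))^{-1}\omega\ge1/C.\tag{10}$$
Given the query and all training signals, $m_j=\bar v_j+\sigma\xi_j/\sqrt n$ with independent standard normal $\xi_j$. Apply Lemma 3.4, shifting each $m_j$ by $C\varepsilon\rho\,\omega$. If this shift has length at most one, then $E$ holds whenever all $|m_j|\le4$. Therefore
$$\Pr[\text{a near pair}]\le\frac2k+\frac{C\varepsilon\rho\sqrt{n\log k}}\sigma.$$
For a longer shift this bound is trivial. Take $\rho=n^{-1/4}$ and add (9). □

The proof of the first bound is unchanged if both classifiers choose among a fixed set of $t\le k$ classes containing the true one. So the accuracy of a single fitted model on random $t$-subsets estimates $\mathbf E[U^{t-1}]$ with bias at most $C\log k/(\sigma\sqrt k)$. The same $U$ describes the model retrained on a larger gallery. Extrapolation for multinomial regression thus reduces to the moment problem studied for scoring rules.

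## 4 The separability threshold

### 4.1 Sufficient conditions

Let $\bar y(x)=\mathbf E[y|x]$ be the centre of species $x$.

**Theorem 4.1.** *Fix $\lambda>0$ and a regular population, and let $n=n_k\ge\log^4k$. Then $\Delta_k(\mathcal Q)\to0$ under either of the following conditions:*

*(a) $n\log k=o(k^2)$;*

*(b) $\sup_a\Pr[|\bar y(x)-a|\le r]=o(r^2)$ as $r\to0$.*

Condition (b) holds, for example, if the centres have a bounded density on a compact smooth manifold of dimension at least three.

**Proof.** Constants in this proof may depend on the population. Use an independent query, and take $\varepsilon=A/\sqrt k$ and $\rho=A'/\sqrt k$. Then (6) fails with probability at most $C/A^2+o(1)$.

For a standard normal query, the argument for (9) bounds the probability of a far pair by $\Pr[|Y|>R]+CRA/A'$ for every $R$. That probability therefore tends to zero as $A'/A\to\infty$, uniformly over galleries. The same holds for a query from $p(y)$, by absolute continuity. It remains to show that near pairs have vanishing probability for fixed $A$ and $A'$.

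(a) We use the Gaussian approximation of Zaitsev (1987), in its coupling form. A sum of independent centred vectors in $\mathbb R^D$, each of norm at most 2, can be coupled with a centred normal vector of the same covariance so that their distance exceeds $t$ with probability at most $C_De^{-t/C_D}$.

Condition on the species and the query, and apply this to the training signals of each class. We obtain independent vectors $m_j'\sim\mathcal N(\bar y(x_j),\Sigma_j/n)$, where $\Sigma_j\succeq\sigma_0^2I$, such that
$$\max_j|m_j-m_j'|\le C\log k/n$$
with probability $1-o(1)$. The map $\Psi$ is $1/\lambda$-Lipschitz. So a near pair makes the top two values of $\Psi(m_j')\cdot\omega$ differ by at most $\delta=AA'/k+C\log k/n$.

Apply Lemma 3.4 with $\beta_j=C\delta\sqrt n\,\Sigma_j^{-1/2}\omega$. By (10), $\Pr[E^c]=o(1)$. The probability of a near pair is thus
$$O\Big(\frac{\sqrt{n\log k}}k+\frac{\log^{3/2}k}{\sqrt n}\Big)+o(1)=o(1).$$

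(b) By applying (a) along a subsequence, we may assume $n\ge k^{3/2}$. Sub-Gaussian concentration gives $\max_j|m_j-\bar y(x_j)|\le k^{-1/2}$ with probability $1-o(1)$. Since $|m_i-m_j|\le C|w_i-w_j|$, a near pair then places another centre within $r=O(k^{-1/2})$ of the winner's centre.

For a given ordered pair $(i,j)$, class $i$ outscores all classes other than $j$ with probability $1/(k-1)$. That event is independent of $Z_j$. Summing over pairs bounds the probability by
$$k\sup_a\Pr[|\bar y(x)-a|\le r]=o(1).\qquad\square$$

### 4.2 Sharpness

**Theorem 4.2.** *Let $x$ be uniform on the unit sphere of $\mathbb R^D$, and let $y=x+\xi/2$. There is an absolute constant $\lambda_0$ such that, for $\lambda\ge\lambda_0$, multinomial regression is not separable in either of these cases:*

*(a) $D=2$ and $\limsup_k n\log k/k^2>0$;*

*(b) $D=3$ and $n\ge k^2\log k$.*

Multiplying all measurements by $\tau$ is equivalent to replacing $\lambda$ by $\lambda/\tau^2$. Shrinking these populations therefore gives regular counterexamples for every $\lambda>0$. Together with Theorem 4.1, part (a) establishes the exact threshold $n=o(k^2/\log k)$. Part (b) shows that $o(r^2)$ cannot be weakened to $O(r^2)$.

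The proof replaces about $\sqrt k$ species by a biased sample. A scoring rule almost never changes its answer, but the regression does.

**Proof.** Pass to a subsequence on which $n\log k/k^2$ is bounded below, and use an independent query. Let $\lambda\ge1$ and $t\ge1$ be constants to be chosen, and put $q=t/\sqrt k$.

*Step 1: two galleries.* Let $\chi(x)=1$ if the first coordinate of $x$ exceeds the second in absolute value, and $\chi(x)=-1$ otherwise. Form a second gallery by replacing each record, independently with probability $q$, by a fresh record conditioned on $\chi=1$.

Its records have density $1+q\chi$ relative to $\mu$. The likelihood ratio of the whole gallery has second moment $(1+q^2)^k\le e^{t^2}$. By Cauchy–Schwarz, a scoring rule that asymptotically agrees with the regression on the first gallery also does so on the second.

A scoring rule changes its chosen record only if the original winner is replaced, or if a new record beats all the original ones. This has probability at most $q+2kq/(k+1)\le3q$. Separability would therefore force the regression to choose the same record in both galleries with probability tending to one.

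*Step 2: the effective query moves.* By symmetry, $\mathbf E[\chi(x)yy^T]=\gamma\Lambda$, where $\gamma>0$ and $\Lambda$ is $\operatorname{diag}(1,-1)$ or $\operatorname{diag}(1,-1,0)$. Also $1\le N\le e^{B|y|}$, and $\chi$ is independent of $|m|$. So in the second gallery, conditionally on all $|m_i|\le4$, the mean of $\Gamma$ is within $C_0Bq$ of $q\gamma\Lambda$ for large $k$. The mean of $V$ is within $C_0q$ of $\int V\,d\pi$.

Chebyshev's inequality now gives, with probability at least $0.98$,
$$\eta\le C_0q,\qquad\|\Gamma-q\gamma\Lambda\|\le C_0(Bq+k^{-1/2}).$$
Fix a query direction $\omega$ for which the component of $\Lambda\omega$ orthogonal to $\omega$ has length at least $1/2$. Such directions have positive probability. By (4), for all $i,j$,
$$\big|(\hat w_i-\hat w_j)\cdot\omega-(w_i-w_j)\cdot\omega'\big|\le\zeta|w_i-w_j|,\tag{11}$$
where
$$\omega'=\omega-\frac{q\gamma}\lambda\Lambda\omega,\qquad\zeta=\frac{C_0(Bt+1)}{\lambda\sqrt k}.$$
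For the first gallery, (11) holds with $\omega'=\omega$, again with probability at least $0.98$. For large $k$, the two unit vectors $u=\omega'/|\omega'|$ are at least $\gamma t/(4\lambda\sqrt k)$ apart.

*Step 3: the leading scores lie near $u$.* Consider either gallery, and put $d_j=|x_j-u|$. Uniqueness in Lemma 3.1 makes $\Phi$ rotation invariant. Hence on the unit sphere $\Psi(x)=ax$, and the Jacobian of $\Psi$ has tangential eigenvalue $a$ and some radial eigenvalue $a'$. Both lie in $[1/C,C]$.

We claim that there is a constant $A\ge2$, independent of $t$, with the following property. For large $k$, with probability at least $0.9$, some class $i$ satisfies, for all $j$,
$$(w_i-w_j)\cdot u\ge a\Big(\frac{d_j^2}4-\frac Ak\Big),\qquad|w_i-w_j|\le a\Big(d_j+\frac{2A}{\sqrt k}\Big).\tag{12}$$
Constants in this step may also depend on the lower bound for $n\log k/k^2$.

Write $m_j=x_j+s\xi_j$, where $s=1/(2\sqrt n)=O(\sqrt{\log k}/k)$. The variables $g_j=\xi_j\cdot x_j$ are independent standard normals, independent of the centres. With probability $1-o(1)$, all $|\xi_j|=O(\sqrt{\log k})$. The second derivatives of $\Psi$ are bounded near the sphere, so Taylor expansion gives, uniformly in $j$,
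$$w_j=ax_j+o(k^{-1/2}),\qquad w_j\cdot u=a(1-d_j^2/2)+sa'g_j+o(d_j^2+1/k).\tag{13}$$
For large $k$, the centres have density between $1/2$ and $2$ relative to the uniform law.

In case (b), $\max_js|g_j|=O(1/k)$. For a large constant $A_1$, some centre lies within $A_1/\sqrt k$ of $u$ with probability at least $0.99$. Taking this class as $i$, (13) gives (12).

In case (a), choose $h$ so that $\Pr[g_j>h]=A_1/\sqrt k$. Then $h\sim\sqrt{\log k}$, so $h/s\ge k/C$. For a large constant $A_1$, with probability at least $0.99$ some class $i$ has both $d_i\le k^{-1/2}$ and $g_i>h$.

For $z\ge0$ we have $\Pr[g_j>h+z]\le e^{-hz}\Pr[g_j>h]$. Hence the expected number of classes with
$$sa'(g_j-h)>a\Big(\frac{d_j^2}8+\frac A{2k}\Big)$$
is at most
$$A_1\sqrt k\;\mathbf Ee^{-(kd_1^2+A)/C}\le CA_1e^{-A/C}.$$
This is below $0.01$ for large $A$. When there is no such class, (13) again gives (12).

*Step 4: the answers differ.* If the regression chooses $j$, then (11) and (12) imply
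$$\frac{d_j^2}4-\frac Ak\le2\zeta\Big(d_j+\frac{2A}{\sqrt k}\Big),$$
and hence $d_j\le16\zeta+4A/\sqrt k$. The two galleries therefore yield different records if
$$\frac{32C_0(Bt+1)}\lambda+8A<\frac{\gamma t}{4\lambda}.$$
Since $B\to0$ as $\lambda\to\infty$, choose $\lambda_0$ so that $32C_0B\le\gamma/8$ for $\lambda\ge\lambda_0$. Then choose $t$ large enough for the inequality to hold.

For each of the query directions fixed in Step 2, the answers differ with probability at least $1/2$ for large $k$. By Step 1, the system is not separable. □

## 5 Neural networks

We now let the features be learned as well, and drop all assumptions on the population. Let $\varphi_\theta(y)\in\mathbb R^D$ be an embedding of unit length. Assume that, for every $y$, its Jacobian $J$ in $\theta$ has operator norm at most $G$ and is $G$-Lipschitz in $\theta$. The architecture is otherwise arbitrary.

Start from a fixed $\theta(0)$ and independent output weights $w_i(0)=s\xi_i$, with $\xi_i$ standard normal. We regard $w_i(0)$ as part of the record of class $i$. Train for time $T$ by gradient flow on (1), with $y$ replaced by $\varphi=\varphi_\theta(y)$. The learning rate of the output layer is multiplied by $k$, so that each class learns at a rate of order one. The equations are
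$$\dot w_i=-\lambda w_i+P_{Z_i}[\varphi]-\hat P\big[\varphi e^{w_i\cdot\varphi}/\hat N(\varphi)\big],$$
$$\dot\theta=\frac1k\sum_iP_{Z_i}\big[J^T\big(w_i-\nabla\log\hat N(\varphi)\big)\big],\tag{14}$$
where $\hat N(a)=k^{-1}\sum_je^{w_j\cdot a}$. The network chooses the class maximizing $w_i(T)\cdot\varphi_{\theta(T)}(Y)$.

**Theorem 5.1.** *There are constants $c,C>0$, depending only on $G,T,\lambda$, with the following property. For every population, $n$ and $s>0$, there is a scoring rule $\mathcal Q$, with conditional accuracy $U$, such that for every $k\ge2$ with $s\sqrt{D+\log k}\le c$,*
$$\big|p_k-\mathbf E[U^{k-1}]\big|\le\Delta_k(\mathcal Q)\le\frac{C\log k}{s\sqrt k}.$$

With $s=k^{-1/4}$, for example, the network is separable for every population and every sequence $n_k$. With $s=c/\sqrt{2D}$, one rule serves for all $k\le e^D$, with error $O(\sqrt{D/k}\,\log k)$.

**Proof.** Let $\pi$ be the law of a record conditioned on $|w(0)|\le1$. Replace gallery averages in (14) by integrals against $\pi$. This gives a locally Lipschitz differential equation for $\theta(t)$ and a bounded function $w(t;z)$.

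In both systems, the mean output weight obeys $\dot{\bar w}=-\lambda\bar w$. The normalizer is therefore at least $1/e$ on unit vectors. Since $-ue^u\le1/e$,
$$\tfrac12\tfrac d{dt}|w|^2\le|w|+1.$$
So both solutions exist up to time $T$, with weights bounded by a constant $B=B(T)$ when they start in the unit ball. Define
$$\mathcal Q(z,y)=w(T;z)\cdot\varphi_{\theta(T)}(y),$$
using the same equation for $w(t;z)$ when $|w(0)|>1$. The flow is a diffeomorphism of the initial weight, so this rule has no ties.

For small $c$, all initial weights lie in the unit ball except with probability $1/k$. Condition on this event, and insert the independent paths $w(t;Z_i)$, with the limiting $\theta(t)$, into (14). Let $V_t(z)$ consist of the first two components of $V$ from Section 3.1, with $\varphi_{\theta(t)}(y)$ in place of $y$, together with
$$P_z\big[J^T\big(w(t;z)-\nabla\log N(\varphi)\big)\big].$$
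Then $|V_t|\le C$. Let $\eta_t$ be the norm of the deviation of its gallery average from its mean.

The second component of $V_t$ controls both the normalizer and its gradient on the unit ball. The power-series bounds in Lemma 3.2 therefore show that the inserted paths solve (14) up to an error $C\eta_t$. On $\max_i|w_i|\le B$, the right side of (14) is $C$-Lipschitz in the norm $|\theta|+\max_i|w_i|$. By Gronwall's inequality, the trained and limiting parameters differ in this norm by at most
$$C\Big(\int_0^T\eta_t^2\,dt\Big)^{1/2}.$$
Apply Bernstein's inequality in the Hilbert space of square-integrable paths. Except with probability $C/k$, every trained score is then within $\delta/2$ of its limiting score, where $\delta=C\sqrt{\log k/k}$.

It remains to bound the probability that the top two limiting scores differ by at most $\delta$. For this we condition only on the query and the training sets. The limiting score of class $j$ is a function $h_j$ of its own initial weight. The equation for $w(t;z)$ has bounded first and second derivatives in $w$ on $|w|\le B$. So on the unit ball, the Jacobian of its flow is $C$-Lipschitz and has inverse of norm at most $C$.

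Since $|\varphi|=1$, there are constants $c_1,c_2>0$ such that $h_j$ increases at rate at least $c_1$ in the direction of $\nabla h_j(0)$, throughout the ball of radius $2c_2$. For small $c$, all $|s\xi_j|\le c_2$ except with probability $1/k$. We may assume $2\delta/c_1\le c_2$, since otherwise the theorem is trivial.

Lemma 3.4, with $\ell=2\delta/(c_1s)$, now gives
$$\Delta_k(\mathcal Q)\le\frac Ck+\frac{C\delta\sqrt{\log k}}s\le\frac{C\log k}{s\sqrt k}.$$
The accuracies of two classifiers differ by at most their probability of disagreement, which proves the remaining inequality. □

## References

Abernethy, J., Lee, C., Sinha, A., and Tewari, A. (2014). "Online linear optimization via smoothing." *COLT*.

Huiberts, S., Lee, Y. T., and Zhang, X. (2023). "Upper and lower bounds on the smoothed complexity of the simplex method." *STOC*.

Kalai, A., and Vempala, S. (2005). "Efficient algorithms for online decision problems." *Journal of Computer and System Sciences* 71.

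Mei, S., Montanari, A., and Nguyen, P.-M. (2018). "A mean field view of the landscape of two-layer neural networks." *PNAS* 115.

Meivar, B., and Avidan, S. (2026). "Web scale on a budget: tail-aware retrieval evaluation." arXiv:2610.17986.

Nazarov, F. (2003). "On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure." *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1807.

Owen, A. B. (2007). "Infinitely imbalanced logistic regression." *Journal of Machine Learning Research* 8.

Pinelis, I. (1994). "Optimum bounds for the distributions of martingales in Banach spaces." *Annals of Probability* 22.

Slavutsky, Y., and Benjamini, Y. (2021). "Predicting classification accuracy when adding new unobserved classes." *ICLR*. arXiv:2010.15011.

Sznitman, A.-S. (1991). "Topics in propagation of chaos." *École d'Été de Probabilités de Saint-Flour XIX*, Lecture Notes in Mathematics 1464.

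Zaitsev, A. Yu. (1987). "On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions." *Probability Theory and Related Fields* 74.

Zheng, C. Y., Achanta, R., and Benjamini, Y. (2016). "How many faces can be recognized? Performance extrapolation for multi-class classification." Manuscript containing the definition of separability. A different version is arXiv:1606.05228.

Zheng, C., Achanta, R., and Benjamini, Y. (2018). "Extrapolating expected accuracies for large multi-class problems." *Journal of Machine Learning Research* 19. arXiv:1712.09713.
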